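# Universal approximation by fuzzy systems without compact support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Kreinovich showed that a compactly supported membership function generates a universal approximator, whichever &-operation, ∨-operation and defuzzification are used. The results known to us for other membership functions concern particular operations.

We treat continuous membership functions that merely tend to 0 at infinity, with arbitrary continuous t-norms and t-conorms, assuming that a rule can fire at all. The center of maximum is then always universal. So are the bisector and the centroid on the real line, under an integrability condition which, for functions of height 1, says only that they are always defined. Under such a condition, decay of order $|t|^{-(n+1)}$, where $n$ is the number of inputs, gives universality for every defuzzification with a mild stability property. The exponent $n+1$ is sharp. For min-inference, a sum-like ∨, and the centroid on a bounded range of controls, we characterize the universal symmetric unimodal membership functions. Finally, with min-inference and this centroid, even Gaussians fail for some continuous t-conorm.

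## 1. INTRODUCTION

Approximation theorems for fuzzy systems fall into two groups. In the first, the membership functions have compact support and the operations are general. Kosko [K92] treated additive systems, and Nguyen and Kreinovich [NK93, Theorem 2] allowed arbitrary &, ∨ and defuzzification. Related results are in [C95], [CD96] and, for uninorms, [YK03]. The basic observation is that distant rules do not fire.

In the second group the support may be unbounded, but the output is a weighted average with particular weights. Wang [W92] used products of Gaussians, [NK93] also considered minima of Gaussians, and Mao, Li and Zhang [MLZ97] used translates and dilates of a general integrable function.

Our aim is to have unbounded support and general operations at the same time. This includes Gaussian, generalized bell and Cauchy functions (see [VRCRK21] for the use of the last). Now every rule may fire at every input, and the tails of all rules interact through a nonlinear ∨. We show that universality survives very generally, and we locate a threshold at which it is lost.

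A rule base consists of $K$ rules

*if $x_1$ is $A^j_1$ and … and $x_n$ is $A^j_n$, then $u$ is $B^j$.*

Let $\mu_{j,i}$ and $\mu_j$ be the membership functions of $A^j_i$ and $B^j$, and put
$$p_j(x,u)=f_{\&}(\mu_{j,1}(x_1),\dots,\mu_{j,n}(x_n),\mu_j(u)),\qquad \mu_C(x,u)=f_\vee(p_1,\dots,p_K).$$
Binary operations are iterated from the left. For a defuzzification $D$, the resulting control is $f(x)=D(\mu_C(x,\cdot))$.

Section 2 contains the definitions and four theorems, which are proved in Section 3.

## 2. DEFINITIONS AND MAIN RESULTS

Inputs range over a compact set $U\subset\mathbb R^n$. Controls range over a nondegenerate closed interval $V$, possibly $\mathbb R$. We write $\|\cdot\|$ for the maximum norm.

A *basic membership function* is a continuous $\mu_0:\mathbb R\to[0,1]$ that tends to 0 at $\pm\infty$. All $\mu_{j,i}$ and $\mu_j$ have the form $\mu_0(kt+l)$ with $k\ne0$.

An *&-operation* is a continuous $f_{\&}:[0,1]^2\to[0,1]$ with $f_{\&}(p,q)\le\min(p,q)$. An *∨-operation* is a continuous $f_\vee:[0,1]^2\to[0,1]$ with $f_\vee(p,0)=f_\vee(0,p)=p$. All continuous t-norms and t-conorms qualify. Our two requirements on ∨ are not listed in [NK93], while our requirements on & are weaker than those there.

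We always assume that a rule can fire, that is, that
$$\varphi(x,t)=f_{\&}(\mu_0(x_1),\dots,\mu_0(x_n),\mu_0(t))$$
is not identically 0. This is clearly necessary. It holds for the methodologies of [NK93], and for every t-norm if $\max\mu_0=1$.

A *defuzzification* $D$ assigns numbers to functions $\mu:V\to[0,1]$; it may be only partially defined. The standard ones are:

- a *maximum method*, which returns a point in the convex hull of the maximum points of $\mu$ (for example, the center of maximum);
- a *bisector*, which returns a $y$ with $\int_V\operatorname{sign}(y-u)\mu(u)\,du=0$;
- the *centroid* $\int_Vu\mu(u)\,du\big/\int_V\mu(u)\,du$.

For a *methodology* $M=(\mu_0,f_{\&},f_\vee,D)$, let $F(M)$ be the class of its controls that are defined on all of $U$. We call $M$ *universal* if every continuous $g:U\to V$ is a uniform limit of elements of $F(M)$.

Let $\sigma_K(p)=\max\{f_\vee(p_1,\dots,p_K):0\le p_j\le p\}$. For $r=0,1$ we use the condition
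$$\int_{\mathbb R}(1+|t|)^r\sigma_K(\mu_0(t))\,dt<\infty\quad\text{for each }K.\tag{$I_r$}$$
No uniformity in $K$ is required. If $f_\vee(p,q)\le C\max(p,q)$, then $(I_r)$ just means $\int(1+|t|)^r\mu_0<\infty$. This covers the maximum and the Frank, Hamacher, Yager and Dombi families.

For a t-norm, a t-conorm and $\max\mu_0=1$, the function $\sigma_K(\mu_0(u))$ is the output of $K$ copies of one fully fired rule. Also, $\mu_C\le\sum_j\sigma_K(\mu_j(u))$ always. In this case, therefore, $(I_0)$ and $(I_1)$ say exactly that the integrals defining the bisector and the centroid over $\mathbb R$ converge for all rule bases.

**THEOREM 1.** *For any basic membership function and any &- and ∨-operations with $\varphi\not\equiv0$, and any compact $U$, the methodology is universal in each of these cases:*

*(a) $D$ is a maximum method;*

*(b) $D$ is a bisector and $(I_0)$ holds;*

*(c) $D$ is the centroid, $V=\mathbb R$, and $(I_1)$ holds.*

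We turn to general $D$. In [NK93] it is required that $D(\mu)\in[a,b]$ if $\mu$ vanishes outside $(a,b)$. This lets $D$ be constant on all everywhere positive functions, so a limiting form of the requirement is needed.

We call $D$ *stable* if it is defined for all continuous $\mu$ that vanish at infinity and satisfy $0<\int_V(1+|u|)\mu<\infty$, and if $D(\mu_m)\to y$ for every $y\in V$ and every sequence of such functions for which

1. $\inf_m\max\mu_m>0$;
2. $\mu_m\to0$ uniformly outside each neighborhood of $y$;
3. $\int_V|u-y|\mu_m\big/\int_V\mu_m\to0$.

Maximum methods are stable by 1 and 2. The centroid and bisectors are stable by 3.

**THEOREM 2.** *Let $\varphi\not\equiv0$ and let $D$ be stable. Assume $(I_0)$ if $V$ is bounded and $(I_1)$ otherwise. If*
$$\mu_0(t)=O(|t|^{-\beta})\quad\text{as }|t|\to\infty,\quad\text{for every }\beta<n+1,$$
*then the methodology is universal on every compact $U\subset\mathbb R^n$.*

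For compactly supported $\mu_0$, the decay and integrability assumptions are automatic. The outputs constructed in the proof then vanish outside short intervals, so the requirement of [NK93] can replace stability.

The next theorem shows that the exponent $n+1$ cannot be lowered. Call an ∨-operation *sum-like* if there are $c,C>0$, independent of $K$, with
$$c\min\Big(1,\sum p_j\Big)\le f_\vee(p_1,\dots,p_K)\le C\min\Big(1,\sum p_j\Big).$$
Examples are $\min(1,p+q)$ and $p+q-pq$.

**THEOREM 3.** *Let $\mu_0\not\equiv0$ be a basic membership function that is even and nonincreasing on $[0,\infty)$. Let $f_{\&}=\min$, let $f_\vee$ be sum-like, let $D$ be the centroid on $V=[-1,1]$, and let $U$ have nonempty interior. The methodology is universal if and only if*
$$\inf_{R>0}\ \frac{R^{n+1}\mu_0(R)}{\int_0^Rt^n\mu_0(t)\,dt}=0.\tag{1}$$
*In particular, for $\mu_0(t)=1/(1+|t|^\beta)$ with $\beta>0$, it is universal if and only if $\beta\ge n+1$.*

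Thus in this methodology Cauchy functions ($\beta=2$) are universal for one input, but not for two. A comparison between decay and dimension is familiar from the convergence of Shepard's interpolation formula [F86]. Theorem 3, however, excludes all rule bases, whatever their centers and widths. The failure of (1) is Muckenhoupt's $A_1$ inequality [M72] for the weight $\mu_0(\|z\|)$ on centered cubes in $\mathbb R^{n+1}$.

On a bounded $V$ all integrals converge, and one might hope to omit $(I_0)$ from Theorem 2. No rate of decay permits this.

**THEOREM 4.** *Let $\mu_0$ be a basic membership function that is even and strictly decreasing on $[0,\infty)$, with $\mu_0(0)=1$; for example, $e^{-t^2}$. Let $f_{\&}=\min$ and let $D$ be the centroid on $[-1,1]$. There is a continuous t-conorm $f_\vee$ such that, for every $n$ and every rule base,*
$$\sup_{x\in[-1,1]^n}|f(x)-x_1|\ge1/8.$$

## 3. PROOFS

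We extend the target $g$ to a continuous map $\mathbb R^n\to V$. We fix a cube $Q=[-H,H]^n$ containing all points within distance 1 of $U$, and let $\omega$ be the modulus of continuity of $g$ on $Q$. A *scaling* is a map $Lx=\Lambda(x-a)$ with $\Lambda$ diagonal and invertible. Under $(I_0)$ we put
$$\Psi(x)=\int_{\mathbb R}\varphi(x,t)\,dt.$$
We have $\varphi(x,t)\le\min(\mu_0(x_1),\dots,\mu_0(x_n),\mu_0(t))$. By dominated convergence, $\Psi$ is continuous and vanishes at infinity. Also $\Psi\ge0$ and $\Psi\not\equiv0$.

The first lemma shows that, on narrow and distinct consequents, any ∨ acts as a maximum on heights and as a sum on integrals.

**LEMMA 1.** *Fix scalings $L_j$, numbers $w_j>0$, and distinct interior points $b_j$ of $V$, for $j=1,\dots,K$. Consider the rules*
$$p_j(x,u)=\varphi\Big(L_jx,\frac{u-b_j}{\lambda w_j}\Big),$$
*and let $\lambda\downarrow0$.*

*(a) We have $\mu_C-\max_jp_j\to0$ uniformly on $U\times V$.*

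*(b) Assume $(I_r)$. Let $h$ be a Borel function on $U\times V$, continuous near $U\times\{b_1,\dots,b_K\}$, with $|h(x,u)|\le C(1+|u|)^r$. Then, uniformly on $U$,*
$$\frac1\lambda\int_Vh(x,u)\mu_C(x,u)\,du\to\sum_jw_jh(x,b_j)\Psi(L_jx).$$

*Proof.* Put $q_j(u)=\mu_0((u-b_j)/(\lambda w_j))$, so that $p_j\le q_j$. Since the $b_j$ are distinct, the second largest of the $q_j(u)$ tends to 0 uniformly in $u$. Part (a) follows from the uniform continuity of the $K$-fold $f_\vee$ and the identity $f_\vee(0,\dots,p,\dots,0)=p$.

The limit in (b) is continuous in $x$. It therefore suffices to prove convergence along sequences $\lambda\to0$, $x\to x^0\in U$. Let $E_j$ be the set of $u\in V$ for which $j$ is the first index maximizing $q_j(u)$. On $E_j$ we have $\mu_C\le\sigma_K(q_j)$. Substitute $u=b_j+\lambda w_jt$ in $\lambda^{-1}\int_{E_j}h\mu_C\,du$. For $\lambda\le1$, the new integrand on $\mathbb R$ is dominated by a constant times $(1+|t|)^r\sigma_K(\mu_0(t))$.

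If $\mu_0(t)=0$, both this integrand and $\varphi(L_jx^0,t)$ vanish. If $\mu_0(t)>0$, then $q_i(u)\to0$ for $i\ne j$, so eventually $u\in E_j$, and the integrand tends to $w_jh(x^0,b_j)\varphi(L_jx^0,t)$. Apply dominated convergence and sum over $j$. Q.E.D.

The second lemma belongs to the known theory of translation and dilation invariant subspaces; see Pinkus [P96]. We include the usual duality argument.

**LEMMA 2.** *Under $(I_0)$, the functions $\Psi\circ L$, with $L$ a scaling, span a dense subspace of $C(U)$.*

*Proof.* We first show that the support of the distribution $\widehat\Psi$ contains a point with no zero coordinate. Take a Schwartz function $\eta$ on $\mathbb R$ with $\widehat\eta=1$ near 0. Let $P_i^R$ be convolution in $x_i$ with $R^{-1}\eta(\cdot/R)$. These operators are uniformly bounded in the sup-norm. As $R\to\infty$, they tend to 0 on each continuous compactly supported function, and hence on $\Psi$. If $\widehat\Psi$ were supported in the union of the coordinate hyperplanes, then $\prod_i(I-P_i^R)\Psi=0$. In the limit we would get $\Psi=0$, a contradiction.

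Now let a finite signed measure $\rho$ on $U$ annihilate all $\Psi\circ L$. Then $\Psi(\Lambda\,\cdot)*\rho=0$ for every invertible diagonal $\Lambda$. So the analytic function $\widehat\rho$ vanishes on every set $\Lambda\operatorname{supp}\widehat\Psi$. These sets together contain a nonempty open set, so $\rho=0$. The Hahn–Banach theorem completes the proof. Q.E.D.

**Theorem 1:** (a) Let $\varphi^*=\varphi(x^*,t^*)>0$ be the maximum of $\varphi$, and let $0<\delta<\varphi^*/4$. Take any $R>\|x^*\|$ such that $\mu_0(t)\le\delta$ for $|t|\ge R$, and put $k=R/\delta$. Divide $Q$ into equal cubes with centers $a_j$. In Lemma 1 take $L_jx=k(x-a_j)$, $w_j=1$, and distinct interior points $b_j$ with $|b_j-g(a_j)|\le\delta$.

For $x\in U$ we have $x-x^*/k\in Q$. So if the division is fine enough, each $x\in U$ has a $j$ with $\varphi(L_jx,t^*)>3\varphi^*/4$.

If $|u-g(x)|>\omega(\delta)+2\delta$, then for each $j$ either $\|x-a_j\|>\delta$ or $|u-b_j|>\delta$. In both cases $p_j\le\delta$, provided $\lambda\le1/k$. By Lemma 1(a), for all small $\lambda$ and all $x\in U$,
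$$\max_V\mu_C(x,\cdot)>\varphi^*/2,\qquad \mu_C(x,u)\le2\delta\ \text{ if }|u-g(x)|>\omega(\delta)+2\delta.\tag{2}$$
Thus all maximum points lie within $\omega(\delta)+2\delta$ of $g(x)$, and so does $f(x)$.

(b) After an arbitrarily small change of $g$, there are interior points $y_-<y_+$ of $V$ with $y_-<g<y_+$ on $U$. Let $\Delta=(y_+-y_-)/N$, with $N$ so large that $y_-+3\Delta\le g\le y_+-3\Delta$ on $U$. Put $y_i=y_-+i\Delta$ for $0\le i\le N$. We apply Lemma 1 to two groups of rules.

The first group has one rule with $b_j\in(y_{j-1},y_j)$ for each $j=1,\dots,N$. We arrange that $|w_j\Psi(L_jx)-\Delta|\le\Delta/N$ on $U$. This is possible because $L_j$ can map $U$ into an arbitrarily small neighborhood of a point where $\Psi>0$.

For the second group, Lemma 2 gives a finite sum $\sum c_j\Psi\circ L_j$, with $c_j\neq0$, within $\Delta$ of $2g-y_--y_+$. Take $w_j=|c_j|$, and take distinct interior points $b_j$ with $b_j>y_+$ if $c_j>0$ and $b_j<y_-$ if $c_j<0$.

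Use Lemma 1(b) with $h=\operatorname{sign}(y_i-u)$. In the limit, the first group contributes $2y_i-y_--y_+$ and the second contributes $y_-+y_+-2g(x)$, each with error at most $\Delta$. So for small $\lambda$, all $i$ and all $x\in U$,
$$\Big|\frac1\lambda\int_V\operatorname{sign}(y_i-u)\mu_C(x,u)\,du-2(y_i-g(x))\Big|\le3\Delta.$$
The integral is positive when $y_i\ge g(x)+2\Delta$, and negative when $y_i\le g(x)-2\Delta$. Since $\int_V\operatorname{sign}(y-u)\mu_C\,du$ is nondecreasing in $y$, every bisector lies within $3\Delta$ of $g(x)$.

(c) Let $\varepsilon>0$. By compactness there is a finite sum $W=\sum_{j\le J}\Psi\circ L_j$ that is positive on $U$. By Lemma 2 there is a finite sum $W'=\sum_{j>J}c_j\Psi\circ L_j$ with $|W'/W-g|<\varepsilon$ on $U$. Put $(w_j,b_j)=(1,0)$ for $j\le J$ and $(w_j,b_j)=(\tau,c_j/\tau)$ for $j>J$. For small $\tau>0$,
$$\frac{\sum_jw_jb_j\Psi\circ L_j}{\sum_jw_j\Psi\circ L_j}=\frac{W'}{W+\tau\sum_{j>J}\Psi\circ L_j}$$
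is within $2\varepsilon$ of $g$. Make the $b_j$ distinct by moving each by less than $\varepsilon$. This changes the left side by less than $\varepsilon$. By Lemma 1(b), with $h=u$ and $h=1$, the centroid is within $4\varepsilon$ of $g$ for small $\lambda$. Q.E.D.

**Theorem 2:** For $1<\beta<n+1$,
$$\Psi(x)\le C_\beta\int_{\mathbb R}\big(1+\max(\|x\|,|t|)\big)^{-\beta}dt\le C'_\beta(1+\|x\|)^{1-\beta}.$$
Hence $A(R)=\int_{\|x\|\le R}\Psi$ is $O(R^\theta)$ for every $\theta>0$. It is also positive for large $R$.

Fix $0<\delta<\varphi^*/4$. There are arbitrarily large $R$ with
$$A(2HR/\delta)\le(1+\delta)A(R),$$
since otherwise iteration would give $A(R)\ge cR^\theta$ for some $c,\theta>0$ and all large $R$. Use such an $R$, with $A(R)>0$, in the construction of Theorem 1(a).

For $x\in U$ we have $\int_Q\Psi(k(x-a))\,da\ge k^{-n}A(R)$. The part of this integral where $\|x-a\|>\delta$ is at most
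$$k^{-n}\big(A(2HR/\delta)-A(R)\big)\le\delta k^{-n}A(R).$$
With $\gamma=\max_Qg-\min_Qg$, it follows that
$$\frac{\int_Q|g(a)-g(x)|\Psi(k(x-a))\,da}{\int_Q\Psi(k(x-a))\,da}\le\omega(\delta)+\gamma\delta.$$
The Riemann sums of both integrals converge uniformly in $x\in U$. So for a fine enough division of $Q$,
$$\frac{\sum_j|b_j-g(x)|\Psi(L_jx)}{\sum_j\Psi(L_jx)}\le\omega(\delta)+(\gamma+2)\delta,$$
and the denominator is positive on $U$. By Lemma 1, for small $\lambda$ and all $x\in U$ we have both (2) and
$$\frac{\int_V|u-g(x)|\mu_C(x,u)\,du}{\int_V\mu_C(x,u)\,du}\le\omega(\delta)+(\gamma+3)\delta.\tag{3}$$

Carry out this construction for a sequence $\delta_m\to0$, obtaining controls $f_m$. If they did not converge uniformly to $g$, then along a subsequence there would be points $x^m\to x$ in $U$ with $|f_m(x^m)-g(x^m)|\ge\varepsilon>0$. But by (2) and (3), the outputs at $x^m$ satisfy conditions 1–3 with $y=g(x)$. Stability gives $f_m(x^m)\to g(x)$, a contradiction. Q.E.D.

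**Theorem 3:** Put $d=n+1$ and $z=(x,u)$. The possible rules are exactly
$$p_j(z)=\mu_0(N_j(z)),\qquad N_j(z)=\max_{1\le i\le d}k_{ji}|z_i-a_{ji}|,\quad k_{ji}>0.\tag{4}$$
The positive constants $c,C$ below may change from line to line. They depend only on the methodology, $n$ and $Q$.

*Sufficiency.* For integers $i,l$ put $m_i=2^{id}\mu_0(2^i)$ and $S_l=\sum_{i\le l}m_i\in(0,\infty)$. If $2^{l-1}<R\le2^l$, then
$$m_l\le2^dR^d\mu_0(R),\qquad \int_0^Rt^n\mu_0(t)\,dt\le2^dS_l.$$
So (1) implies $\inf_lm_l/S_l=0$.

Fix $l$ and $0<\delta<1$. Let $s$ maximize $(2/3)^im_i$ over $i\le l$. Such an $s$ exists because these numbers tend to 0 as $i\to-\infty$. Then $m_i\le(3/2)^{i-s}m_s$ for all $i\le l$. In particular $\sum_{i<s}m_i\le2m_s$, and so
$$\sum_{i=s}^lm_i\ge\frac{S_l}3,\qquad\sum_{i=s}^l2^{(i-s)n}\mu_0(2^i)\le\mu_0(2^s)\sum_{i\ge s}(3/4)^{i-s}\le4.\tag{5}$$

Let $k=2^l/\delta$. Take one rule for each point $a_j$ of the grid $(2^s/k)\mathbb Z^n$ in $Q$, with
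$$N_j=k\max(\|x-a_j\|,|u-g(a_j)|).$$
There are $K\le C(k/2^s)^n$ rules. For $x\in U$ and $s\le i\le l$, the number of $j$ with $k\|x-a_j\|\le2^i$ lies between $2^{(i-s)n}$ and $3^n2^{(i-s)n}$.

Let $q(t)=\mu_0(2^i)$ on $(2^{i-1},2^i]$ for $s\le i\le l$, and let $q=0$ elsewhere. Then $q\le\mu_0$, and (5) gives $\sum_jq(N_j)\le4\cdot3^n$. Since ∨ is sum-like, $\mu_C\ge c\sum_jq(N_j)$.

If $k\|x-a_j\|\le2^i$, then $N_j\in(2^{i-1},2^i]$ on a subinterval of $V$ of length $2^{i-1}/k$, on at least one side of $g(a_j)$. Consequently,
$$\int_V\mu_C\,du\ge c\sum_{i=s}^l\mu_0(2^i)\,2^{(i-s)n}\,\frac{2^{i-1}}k\ge c\,2^{-sn}k^{-1}S_l.$$
If $|u-g(x)|>\omega(\delta)+\delta$, then every $N_j$ exceeds $2^l$, so
$$\mu_C(x,u)\le CK\mu_0(2^l)\le C\delta^{-d}2^{-sn}k^{-1}m_l.$$
The centroid therefore satisfies
$$|f(x)-g(x)|\le\omega(\delta)+\delta+C\delta^{-d}m_l/S_l.$$
Choosing first $\delta$ and then $l$ makes this arbitrarily small.

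*Necessity.* Suppose that (1) fails. Let $\nu=-d\mu_0$ on $[0,\infty)$, so that $\mu_0(t)=\nu([t,\infty))$. Integration by parts gives
$$\int_0^Rr^d\,d\nu(r)\le(n+1)\int_0^Rt^n\mu_0(t)\,dt\le CR^d\mu_0(R)\quad\text{for all }R>0.\tag{6}$$

After rescaling the inputs, we may assume $U\supset[-1,1]^n$. Put
$$X=[-1,-\tfrac12]\cup[\tfrac12,1],\qquad Z=X^n\times V,\qquad\chi(x)=\prod_i\operatorname{sign}x_i,$$
and let $Z_-=\{(x,u)\in Z:\chi(x)u<0\}$. We will prove that, for every rule base, $P=\sum_jp_j$ satisfies
$$\int_Z\min(1,P)\le C\int_{Z_-}\min(1,P).\tag{7}$$

Write $|\cdot|$ for Lebesgue measure, and put
$$B_j(r)=\{z\in Z:N_j(z)\le r\},\qquad R_j=\min_ik_{ji}(|a_{ji}|+1).$$
For $r\ge R_j$, one factor of the product set $B_j(r)$ is all of $X$ or all of $V$. Reflecting that coordinate gives
$$|B_j(r)\cap Z_-|=\tfrac12|B_j(r)|\qquad(r\ge R_j).\tag{8}$$
For smaller $r$ we claim that
$$|B_j(r)|\le16^d(r/R_j)^d\,|B_j(R_j)|\qquad(0<r\le R_j).\tag{9}$$
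It is enough to check, for $Y=X$ or $Y=V$ and $0<\rho\le\rho'\le|a|+1$, that
$$|Y\cap[a-\rho,a+\rho]|\le16(\rho/\rho')\,|Y\cap[a-\rho',a+\rho']|.$$
This is trivial if $\rho\ge\rho'/2$ or if the left set is empty. Otherwise take $y$ in the left set. Then $\rho'\le|a|+1\le2+\rho'/2$, so $\rho'\le4$. The right set contains $Y\cap[y-\rho'/2,y+\rho'/2]$, whose measure is at least $\min(\rho'/2,1/2)\ge\rho'/8$. The left set has measure at most $2\rho$. This proves (9).

We next deal with the truncation at 1 in (7). Let $\Omega=\{z\in Z_-:P(z)>1\}$ and $\Gamma=Z_-\setminus\Omega$. Call the intersection $B$ of $Z$ with an axis-parallel box *heavy* if $|B\cap\Omega|>|B|/4$. Let $\Omega^*$ be the union of all heavy sets. It is relatively open, since a heavy set stays heavy when its box is slightly enlarged.

The strong maximal theorem [JMZ35] states that the operator
$$\mathcal MF(z)=\sup_{I\ni z}\frac1{|I|}\int_I|F|,$$
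where $I$ runs over axis-parallel boxes, is bounded on $L^2(\mathbb R^d)$. Translate the two components of $X$ until they touch. Up to null sets, this preserves measure and turns the sets $B$ into boxes. Applying the theorem to the indicator of $\Omega$, and then Chebyshev's inequality, gives $|\Omega^*|\le C|\Omega|$.

If $r\ge R_j$ and $B_j(r)$ is not heavy, then (8) gives $|B_j(r)|\le4|B_j(r)\cap\Gamma|$. If it is heavy, it lies in $\Omega^*$. Hence
$$\int_{R_j}^\infty|B_j(r)\setminus\Omega^*|\,d\nu(r)\le4\int_0^\infty|B_j(r)\cap\Gamma|\,d\nu(r)=4\int_\Gamma p_j.$$
The corresponding integral over $[0,R_j]$ vanishes if $B_j(R_j)$ is heavy. Otherwise, by (9) and (6), it is at most
$$C\mu_0(R_j)|B_j(R_j)|\le4C\mu_0(R_j)|B_j(R_j)\cap\Gamma|\le4C\int_\Gamma p_j.$$
The two integrals add up to $\int_{Z\setminus\Omega^*}p_j$. Summing over $j$, we obtain
$$\int_Z\min(1,P)\le|\Omega^*|+\int_{Z\setminus\Omega^*}P\le C\Big(|\Omega|+\int_\Gamma P\Big),$$
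which is (7).

Since ∨ is sum-like, (7) gives $\int_{Z_-}\mu_C\ge c\int_Z\mu_C$. Take a continuous $g:U\to V$ equal to $\chi$ on $X^n$, and suppose that $f\in F(M)$ satisfies $|f-g|\le\varepsilon$. For $x\in X^n$,
$$\int_V(1-\chi(x)u)\mu_C\,du=(1-\chi(x)f(x))\int_V\mu_C\,du\le\varepsilon\int_V\mu_C\,du.$$
The factor $1-\chi(x)u$ is nonnegative on $Z$ and at least 1 on $Z_-$. Integrating over $X^n$ gives $\int_{Z_-}\mu_C\le\varepsilon\int_Z\mu_C$. Hence $\varepsilon\ge c$, and the methodology is not universal.

Finally, let $\mu_0=1/(1+|t|^\beta)$. The quotient in (1) is then positive and continuous. It tends to $d$ as $R\to0$ and to $\max(d-\beta,0)$ as $R\to\infty$. This proves the last assertion. Q.E.D.

**Theorem 4:** We construct a t-conorm for which all rules but one act almost as constants.

Put $h_m=2^{-m/2}$. We will choose $0=t_0<t_1<\dots$ and a continuous decreasing function $v$ with
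$$v(t_m)=h_m,\qquad-v'(t)=\frac{c_m}{1+t}\ \text{ on }(t_m,t_{m+1}).$$
The constant $c_m>0$ is determined by $t_m$ and $t_{m+1}$, and it tends to 0 as $t_{m+1}\to\infty$. Put $G(y)=\mu_0(v^{-1}(\min(y,1)))$ for $y>0$, and $G(0)=0$.

Once $t_0,\dots,t_m$ are chosen, $G$ is determined on $[h_m,\infty)$. There it is positive, bounded and uniformly continuous. So for some $C_m>0$,
$$|G(y)-G(y')|\le G(h_m)/16+C_m|y-y'|\qquad(y,y'\ge h_m).\tag{10}$$
Choose $\varepsilon_m>0$, no larger than its predecessors, with $C_m\varepsilon_m\le G(h_m)/16$. Then choose $t_{m+1}>t_m+1$ so large that both $t_m/t_{m+1}$ and $c_m$ are at most $\varepsilon_mh_{m+2}/8$.

For $t_{m+1}\le R\le t_{m+2}$ these choices give
$$\frac4R\int_0^Rr(-v'(r))\,dr\le\frac{4t_m}{t_{m+1}}+4\max(c_m,c_{m+1})\le\varepsilon_mv(R).\tag{11}$$
As $\varepsilon_m$ is nonincreasing, the left side is at most $\varepsilon_mv(R)$ for all $R\ge t_{m+1}$.

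The function $G$ restricts to an increasing homeomorphism of $[0,1]$. Let $\theta$ be its inverse, and put
$$f_\vee(p,q)=G(\theta(p)+\theta(q)).$$
This operation is conjugate to $\min(1,p+q)$, so it is a continuous t-conorm. In the notation (4), $\mu_C=G\big(\sum_jv(N_j)\big)$.

Let $\mathbb P$ and $\mathbb E$ denote normalized measure and mean on $[-1,1]^{n+1}$. Now let $R_j$ be the maximum of $N_j$ on this cube. We claim that $\mathbb P(N_j\le r)\le4r/R_j$. Choose $i$ with $R_j=k_{ji}(|a_{ji}|+1)$. We may suppose that $r\le R_j/2$ and that the event is nonempty. Then $R_j-2k_{ji}\le r$, so $k_{ji}\ge R_j/4$. The probability is at most $r/k_{ji}$, which proves the claim. By (11), if $R_j\ge t_{m+1}$, then
$$\mathbb E\big(v(N_j)-v(R_j)\big)=\int_0^{R_j}\mathbb P(N_j\le r)(-v'(r))\,dr\le\varepsilon_mv(R_j).\tag{12}$$

Put $y=\sum_jv(R_j)$. If $y\ge1$, then $\mu_C=1$ on the cube and $f=0$, so the assertion holds. Otherwise $h_m\le y<h_{m-1}$ for some $m\ge1$. Number the rules so that $v(R_1)$ is largest. For $j\ge2$ we have $v(R_j)\le y/2<h_{m+1}$, so (12) applies. Define
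$$\tilde\mu=G\Big(v(N_1)+\sum_{j\ge2}v(R_j)\Big).$$
Then $G(h_m)\le\tilde\mu\le\mu_C$ on the cube. By (10) and (12),
$$\mathbb E(\mu_C-\tilde\mu)\le G(h_m)/16+C_m\varepsilon_m\le G(h_m)/8.$$

Suppose that the consequent of the first rule is centered at a point $b\ge0$. For fixed $x$, the function $\tilde\mu(x,u)$ is nonincreasing in $|u-b|$. Hence $\int_{-1}^1u\tilde\mu\,du\ge0$, and
$$f(x)\ge-\frac1{2G(h_m)}\int_{-1}^1(\mu_C-\tilde\mu)\,du.$$
So the mean of $\max(-f,0)$ over $[-1,1]^n$ is at most $1/8$. The mean of $\max(-x_1,0)$ is $1/4$, and therefore $\sup|f-x_1|\ge1/8$. If $b<0$, the same argument applies to the positive parts. Q.E.D.

## 4. CONCLUSION

For continuous t-norms and t-conorms, universality does not depend on compact support. For maximum methods, bisectors, and the centroid on the real line, it is enough that $\mu_0$ vanish at infinity, that a rule can fire, and that the relevant condition $(I_r)$ hold. For all stable defuzzifications together, the additional decay exponent needed is exactly $n+1$.

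The range of controls also matters. The proof of Theorem 1(c) places consequents far outside the range of the target. Theorems 3 and 4 show that, when the centroid is taken over a fixed bounded range, the tails of the membership function must be matched to the number of inputs and to the ∨-operation. We have not estimated the number of rules required.

## REFERENCES

[C95] J. L. Castro, Fuzzy logic controllers are universal approximators, *IEEE Trans. Systems Man Cybernet.* 25 (1995).

[CD96] J. L. Castro, M. Delgado, Fuzzy systems with defuzzification are universal approximators, *IEEE Trans. Systems Man Cybernet. B* 26 (1996).

[F86] R. Farwig, Rate of convergence of Shepard's global interpolation formula, *Math. Comp.* 46 (1986).

[JMZ35] B. Jessen, J. Marcinkiewicz, A. Zygmund, Note on the differentiability of multiple integrals, *Fund. Math.* 25 (1935).

[K92] B. Kosko, Fuzzy systems as universal approximators, *Proc. IEEE Int. Conf. on Fuzzy Systems*, San Diego, 1992.

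[M72] B. Muckenhoupt, Weighted norm inequalities for the Hardy maximal function, *Trans. Amer. Math. Soc.* 165 (1972).

[MLZ97] Z.-H. Mao, Y.-D. Li, X.-F. Zhang, Approximation capability of fuzzy systems using translations and dilations of one fixed function as membership functions, *IEEE Trans. Fuzzy Systems* 5 (1997).

[NK93] H. T. Nguyen, V. Kreinovich, On approximations of controls by fuzzy systems, *Proc. Fifth IFSA World Congress*, Seoul, 1993.

[P96] A. Pinkus, TDI-subspaces of $C(\mathbb R^d)$ and some density problems from neural networks, *J. Approx. Theory* 85 (1996).

[VRCRK21] J. Viaña, S. Ralescu, K. Cohen, A. Ralescu, V. Kreinovich, *Why Cauchy membership functions*, technical report, University of Texas at El Paso, 2021.

[W92] L.-X. Wang, Fuzzy systems are universal approximators, *Proc. IEEE Int. Conf. on Fuzzy Systems*, San Diego, 1992.

[YK03] R. R. Yager, V. Kreinovich, Universal approximation theorem for uninorm-based fuzzy systems modeling, *Fuzzy Sets and Systems* 140 (2003).
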